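# A short proof of the oracle property for two-component spike and slab regression in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwaran and Rao (2011) established an oracle property for the posterior mean in rescaled spike and slab regression with a two-component prior. We give a short proof in their setting: a fixed number of covariates, a Gram matrix with a positive definite limit, and a scale estimate with a positive finite limit. The likelihood is bounded between two spherical ones, which reduces all model comparisons to one scalar Gaussian integral. Suppose the spike variance $w$ tends to zero and the slab variance $W$ tends to infinity with $\log W=o(n)$. We show that the distance from the rescaled posterior mean to the oracle least squares estimator, multiplied by $n^{1/2}$, is $O_p(w+W^{-1/2}+n^{1/2}/W)$. With i.i.d. errors and no dominant design row, the limit theorem of Ishwaran and Rao follows. Its centering contains a factor $1+o_p(1)$, which must in general be read coordinatewise, and which can be removed when $W/n^{1/2}\to\infty$.

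*Keywords:* Marginal likelihood; Oracle property; Posterior mean; Ridge regression; Two-component prior

## 1. Introduction

A spike and slab prior lets each regression coefficient be either negligible or essentially unrestricted. Mitchell and Beauchamp (1988) expressed this choice by mixing a point mass with a flat distribution. George and McCulloch (1993) used two normal components, a form well suited to Gibbs sampling. Ishwaran and Rao (2005) rescaled the response so that the prior retains its influence in large samples. For orthogonal designs, they showed that a suitable prior then shrinks the posterior mean selectively, acting on the zero coefficients and sparing the others.

Correlated designs were treated by Ishwaran and Rao (2011). With a fixed number of covariates, a spike variance $w=O(n^{-1})$ and a slab variance $W\to\infty$ with $W=O(n)$, their Theorem 1 gives the posterior mean a version of the oracle property of Fan and Li (2001). The proof expands the inverse and the determinant of a partitioned ridge matrix. It then compares each model with the true one through orthonormal bases, with separate constructions for nested and non-nested models.

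Our purpose is to prove that theorem without these computations. The Gram matrix lies between two multiples of the identity, so the likelihood lies between two functions that factor over coordinates. Given the model, the prior factors as well. The posterior odds of any model against the true one are therefore bounded by a product of explicit scalar terms, one per coordinate. One identity for ridge estimators completes the argument. The proof covers all the original hypotheses, needs only $w\to0$ and $\log W=o(n)$ in place of the original rates, and yields an explicit error bound (Theorem 1 of Section 3).

Several ingredients are known. Averaging over models, with exponentially small weights for those that omit a signal and vanishing weights for those that are too large, is the standard strategy. Jiang and Li (2019) describe it for posterior means in general, and their sufficient conditions include an assumed BIC-type expansion of the marginal likelihood. The scalar integral we use is the one from the orthogonal case, as in Narisetty and He (2014, Section 3). Their analysis of correlated designs, with Gaussian errors and growing dimension, proceeds through determinants and residual sums of squares. Eigenvalue bounds on the Gram matrix are also common in this literature; see Shang and Clayton (2011), who use a point-mass spike. Our contribution is to apply those bounds to the likelihood before integrating, so that the orthogonal calculation suffices for correlated designs.

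Section 2 sets up the model and writes the posterior mean as an average of ridge estimators. Section 3 states a lemma on the weights of this average, followed by the theorem and a discussion of its centering. Section 4 contains closing comments, and the proofs are in the Appendix.

## 2. Spike and slab regression

The data follow the linear model

$$y=X\beta_0+\varepsilon. \tag{1}$$

Here $X$ is a nonrandom $n\times p$ matrix with rows $x_i^T$, and neither $p$ nor $\beta_0$ depends on $n$. The errors $\varepsilon_i$ are independent with mean zero and variance $\sigma_0^2\in(0,\infty)$. The columns of $X$ are standardized:

$$\sum_{i=1}^n x_{i,k}=0,\qquad \sum_{i=1}^n x_{i,k}^2=n,\qquad k=1,\dots,p. \tag{2}$$

The response may also be centered, since by (2) this leaves $X^Ty$ unchanged.

Put $C_n=n^{-1}X^TX$ and $\alpha_0=\{k:\beta_{0,k}\ne0\}$. A subscript $(\alpha)$ restricts a vector or matrix to the coordinates in $\alpha$. Let $\hat\beta_{\rm OLS}$ be the least squares estimator. Let $\hat\beta^\circ$ be the *oracle estimator*, obtained by least squares on the columns in $\alpha_0$ and set to zero elsewhere.

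### 2.1. The rescaled two-component model

Given a scale estimate $\hat\sigma>0$, set $\tilde y=\hat\sigma^{-1}n^{1/2}y$. The hierarchy of Ishwaran and Rao (2011) is

$$
\begin{aligned}
(\tilde y\mid\beta)&\sim \mathrm N(X\beta,nI_n),\\
(\beta\mid\gamma)&\sim \mathrm N(0,\Gamma),\qquad \Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_p),\\
(\gamma_k\mid\varpi)&\overset{\rm ind}{\sim}(1-\varpi)\delta_w+\varpi\delta_W,\\
\varpi&\sim\mathrm{Uniform}[0,1],
\end{aligned}\tag{3}
$$

where $0<w<W$ are nonrandom and depend on $n$. The estimator of interest is the rescaled posterior mean

$$\hat\beta=\hat\sigma n^{-1/2}\,\mathbb E(\beta\mid\tilde y).$$

We identify $\gamma$ with the model $\alpha=\{k:\gamma_k=W\}$, and write $\gamma^0$ for the vector corresponding to $\alpha_0$. Each model has a prior probability $\pi(\alpha)>0$ that does not depend on $n$.

### 2.2. The posterior mean as an average of ridge estimators

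On the scale of (3), the two least squares estimators become

$$t=\hat\sigma^{-1}n^{1/2}\hat\beta_{\rm OLS},\qquad t^\circ=\hat\sigma^{-1}n^{1/2}\hat\beta^\circ .$$

As a function of $\beta$, the likelihood in (3) is proportional to $\exp\{-\frac12(\beta-t)^TC_n(\beta-t)\}$. By normal conjugacy, the posterior mean within model $\alpha$ is the ridge estimator

$$m_\alpha=\Sigma_\alpha C_nt,\qquad \Sigma_\alpha=(C_n+\Gamma_\alpha^{-1})^{-1}.$$

Hence

$$\hat\sigma^{-1}n^{1/2}(\hat\beta-\hat\beta^\circ)=\sum_\alpha\pi(\alpha\mid\tilde y)\,(m_\alpha-t^\circ). \tag{4}$$

The weights satisfy $\pi(\alpha\mid\tilde y)\propto\pi(\alpha)L(\alpha)$, where

$$L(\alpha)=\int\exp\left\{-\tfrac12(\beta-t)^TC_n(\beta-t)\right\}\,\mathrm N(0,\Gamma_\alpha)(\mathrm d\beta). \tag{5}$$

## 3. The oracle property for the posterior mean

### 3.1. Conditions

We assume that, as $n\to\infty$,

$$\hat\sigma^2\xrightarrow{\rm p}s_0^2\in(0,\infty), \tag{6}$$

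$$C_n>0\quad\text{and}\quad C_n\to C>0, \tag{7}$$

$$w\to0,\qquad W\to\infty,\qquad \log W=o(n). \tag{8}$$

For asymptotic normality we also assume that

$$\varepsilon_1,\dots,\varepsilon_n\text{ are i.i.d.}\quad\text{and}\quad n^{-1}\max_{i\le n}\|x_i\|^2\to0. \tag{9}$$

Conditions (6), (7) and (9) are those of Ishwaran and Rao (2011), and their rates for $w$ and $W$ imply (8). They also exclude the cases in which $\alpha_0$ is empty or is the full model; Lemma 1 and Theorem 1 do not need this. Throughout, we write

$$\rho_n=n^{1/2}/W.$$

### 3.2. The main result

We first bound the weights that (4) gives to incorrect models.

**Lemma 1.** *Assume (1), (2) and (6)–(8). Under the hierarchy (3), there is a constant $c>0$ such that*

$$
\pi(\alpha\mid\tilde y)=
\begin{cases}
O_p(e^{-cn}), & \alpha\not\supseteq\alpha_0,\\[2pt]
O_p(W^{-1/2}+\rho_n), & \alpha\supsetneq\alpha_0.
\end{cases}
$$

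The orthogonal case shows where these rates come from. If $C_n=I_p$, the integral (5) is a product over coordinates. Relative to the true model, each superfluous variable contributes a factor of order $W^{-1/2}$, and each omitted signal contributes an exponentially small factor. For a general design, we replace $C_n$ by a smaller multiple of the identity in $L(\alpha)$, and by a larger one in $L(\alpha_0)$. This might seem too crude, because $t_k^2$ is of order $n$ for a signal. However, a signal assigned to the slab has variance close to $W$ under both bounds, and it costs only $O_p(\rho_n^2)$ in the exponent.

**Theorem 1.** *Under the assumptions of Lemma 1,*

$$n^{1/2}\|\hat\beta-\hat\beta^\circ\|=O_p\!\left(w+W^{-1/2}+\rho_n\right). \tag{10}$$

*If (9) also holds, then:*

(i) $\hat\beta_{(\alpha_0^c)}=o_p(1)$.

(ii) *There is a diagonal matrix $\Delta_n=o_p(1)$ such that*

$$n^{1/2}\left(\hat\beta_{(\alpha_0)}-(I+\Delta_n)\beta_{0,(\alpha_0)}\right)\overset{\rm d}{\rightsquigarrow}\mathrm N\!\left(0,\sigma_0^2(C_{(\alpha_0)})^{-1}\right).$$

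(iii) *If moreover $W/n^{1/2}\to\infty$, then $n^{1/2}\hat\beta_{(\alpha_0^c)}=o_p(1)$, and the limit in* (ii) *holds with $\Delta_n=0$.*

**Remark 1.** Parts (i) and (ii) are the two assertions of Theorem 1 of Ishwaran and Rao (2011). They write the centering as $(1+o_p(1))\beta_{0,(\alpha_0)}$, and in their proof the $o_p(1)$ term is a matrix. Part (iii) is the oracle property with the usual centering at $\beta_0$. As in their paper, sparsity means that the null coordinates tend to zero, not that they vanish exactly. If $W$ has exact order $n$ and $w=O(n^{-1})$, the regime described in their introduction, then (iii) applies and (10) gives $\hat\beta=\hat\beta^\circ+O_p(n^{-1})$.

**Remark 2.** By (10), $\hat\beta\xrightarrow{\rm p}\beta_0$, and so $n^{-1/2}\mathbb E(\beta\mid\tilde y)\xrightarrow{\rm p}\beta_0/s_0$. This sequence is bounded in probability, and its $k$th coordinate tends to zero exactly when $\beta_{0,k}=0$. That is the strong selective shrinkage property of Ishwaran and Rao (2011).

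The extra condition in (iii) reflects a real bias caused by the slab. The next result makes this precise. It is not used in the proof of Theorem 1.

**Proposition 1.** *Under the assumptions of Lemma 1, if $\alpha_0\neq\emptyset$, then*

$$\left[C_n(\hat\beta^\circ-\hat\beta)\right]_{(\alpha_0)}=W^{-1}\left(\beta_{0,(\alpha_0)}+o_p(1)\right). \tag{11}$$

*Consequently, $n^{1/2}(\hat\beta-\hat\beta^\circ)\xrightarrow{\rm p}0$ if and only if $W/n^{1/2}\to\infty$.*

**Remark 3.** Read literally, the hypotheses of Ishwaran and Rao (2011) allow $w=n^{-1}$ and $W=n^{1/4}$. For this choice, the matrix $I+\Delta_n$ in (ii) cannot in general be replaced by a scalar. Suppose that the columns in $\alpha_0$ are orthogonal to the remaining columns, and that $\beta_{0,(\alpha_0)}$ is not an eigenvector of $C_{(\alpha_0)}$. Choose $u$ with $u^T\beta_{0,(\alpha_0)}=0$ and $u^T(C_{(\alpha_0)})^{-1}\beta_{0,(\alpha_0)}=1$. For any scalars $c_n$, random or not, (11) gives

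$$n^{1/2}u^T\left(\hat\beta_{(\alpha_0)}-c_n\beta_{0,(\alpha_0)}\right)=O_p(1)-n^{1/4}(1+o_p(1)),$$

which diverges. Thus, over the whole range of the original hypotheses, the factor $1+o_p(1)$ can be neither deleted nor read as a scalar. Part (ii) is the form that holds throughout this range.

## 4. Discussion

In the proof of (10), correlation among the covariates enters only through bounds on the eigenvalues of $C_n$. This is why, under (6)–(9), correlated designs require no particular rate for the spike: any $w\to0$ will do. Equivalence with the oracle estimator is decided by the slab, through the bias in (11). The prior on $\varpi$ matters only in giving the true model a fixed positive probability, so any fixed prior on models with that property could be used.

The argument does rely on $p$ and $\beta_0$ being fixed. The comparison with spherical likelihoods loses a factor for each coordinate, and the bound for omitted signals requires the nonzero coefficients to stay away from zero. We make no claim for growing dimension or for continuous priors on the hypervariances.

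## Appendix. Proofs

There are finitely many models, so it suffices to treat each one separately. By (7), we may fix constants $0<a\le b$ such that

$$b^{-1}I\le C_n\le a^{-1}I. \tag{12}$$

Both $\hat\beta_{\rm OLS}$ and $\hat\beta^\circ$ are unbiased for $\beta_0$, with covariance $O(n^{-1})$. Together with (6), this gives

$$t=\hat\sigma^{-1}n^{1/2}\beta_0+O_p(1),\qquad t^\circ=\hat\sigma^{-1}n^{1/2}\beta_0+O_p(1). \tag{13}$$

In particular, $t_k=O_p(1)$ for $k\notin\alpha_0$, while $t_k^2/n\xrightarrow{\rm p}\beta_{0,k}^2/s_0^2>0$ for $k\in\alpha_0$.

**Proof of Lemma 1.** For $s,v>0$, the convolution formula for normal densities gives

$$\int e^{-(z-x)^2/(2s)}\,\mathrm N(0,v)(\mathrm dz)=\left(\frac{s}{s+v}\right)^{1/2}e^{-x^2/(2(s+v))}.$$

By (12), replacing $C_n$ in (5) by $b^{-1}I$ gives an upper bound for $L(\alpha)$, and replacing it by $a^{-1}I$ gives a lower bound for $L(\alpha_0)$. Both bounds are products of integrals of the form above. Since $\pi(\alpha\mid\tilde y)\le L(\alpha)/\{\pi(\alpha_0)L(\alpha_0)\}$, we obtain

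$$2\log\pi(\alpha\mid\tilde y)\le O(1)+\sum_{k=1}^pD_k,\qquad D_k=\log\frac{a+\gamma_k^0}{b+\gamma_k}+t_k^2\left(\frac1{a+\gamma_k^0}-\frac1{b+\gamma_k}\right).$$

By (8) and (13), the terms $D_k$ are bounded as follows.

| Coordinate $k$ | $(\gamma_k^0,\gamma_k)$ | Bound |
|---|---|---|
| null, excluded | $(w,w)$ | $D_k\le t_k^2/a=O_p(1)$ |
| null, included | $(w,W)$ | $D_k\le\log\{(a+w)/W\}+t_k^2/a=-\log W+O_p(1)$ |
| signal, included | $(W,W)$ | $D_k\le b\,t_k^2/W^2=O_p(\rho_n^2)$ |
| signal, excluded | $(W,w)$ | $D_k/n\xrightarrow{\rm p}-\beta_{0,k}^2/(bs_0^2)<0$ |

If $\alpha\not\supseteq\alpha_0$, the last row occurs, and the bounds in the other rows are $o_p(n)$. This proves the first claim.

If $\alpha\supsetneq\alpha_0$, the second row occurs and the last does not, so

$$\pi(\alpha\mid\tilde y)\le W^{-1/2}\exp\{O_p(1+\rho_n^2)\}.$$

Along those $n$ with $\rho_n\le1$, this is $O_p(W^{-1/2})$. For all other $n$, we have $\pi(\alpha\mid\tilde y)\le1<\rho_n$. This proves the second claim. □

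**Proof of Theorem 1.** Let $r=C_n(t-t^\circ)$. Then $r=O_p(1)$ by (13), and $r_{(\alpha_0)}=0$ because $t$ and $t^\circ$ both satisfy the normal equations indexed by $\alpha_0$. By (12), $\Sigma_\alpha\le C_n^{-1}\le bI$. The definition of $m_\alpha$ gives

$$m_\alpha-t^\circ=\Sigma_\alpha r-\Sigma_\alpha\Gamma_\alpha^{-1}t^\circ. \tag{14}$$

We now bound each term of (4).

- If $\alpha\not\supseteq\alpha_0$, then $m_\alpha=\Sigma_\alpha C_nt$ and $t^\circ$ are both $O_p(n^{1/2})$. By Lemma 1 the term is $O_p(n^{1/2}e^{-cn})$, which is $o_p(\rho_n)$ because $\log W=o(n)$.

- If $\alpha\supsetneq\alpha_0$, then $\Gamma_\alpha^{-1}t^\circ=t^\circ/W=O_p(\rho_n)$, so (14) is $O_p(1)+O_p(\rho_n)$. The weight is at most one and is $O_p(W^{-1/2}+\rho_n)$, so the term is $O_p(W^{-1/2}+\rho_n)$.

- If $\alpha=\alpha_0$, then again $\Gamma_\alpha^{-1}t^\circ=O_p(\rho_n)$. Also $r=w\Gamma_\alpha^{-1}r$, so $\Sigma_\alpha r=w(I-\Sigma_\alpha C_n)r=O_p(w)$. The term is $O_p(w+\rho_n)$.

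Summing over $\alpha$ and using (6) proves (10). In particular $\hat\beta-\hat\beta^\circ=o_p(1)$, which gives (i).

Under (9), $h_n=n^{-1/2}\max_i\|x_i\|\to0$. Since $\sum_i\|x_i\|^2=np$, the Lindeberg sum for the vectors $n^{-1/2}x_i\varepsilon_i$ at any level $\eta>0$ is at most $p\,\mathbb E[\varepsilon_1^2\,\mathbf 1\{h_n|\varepsilon_1|>\eta\}]$, which tends to zero. Their covariances sum to $\sigma_0^2C_n\to\sigma_0^2C$. The Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) gives $n^{-1/2}X^T\varepsilon\overset{\rm d}{\rightsquigarrow}\mathrm N(0,\sigma_0^2C)$, and therefore

$$n^{1/2}(\hat\beta^\circ-\beta_0)_{(\alpha_0)}=(C_{n,(\alpha_0)})^{-1}n^{-1/2}(X^T\varepsilon)_{(\alpha_0)}\overset{\rm d}{\rightsquigarrow}\mathrm N\!\left(0,\sigma_0^2(C_{(\alpha_0)})^{-1}\right). \tag{15}$$

Take $\Delta_n=\mathrm{diag}\{(\hat\beta_k-\hat\beta_k^\circ)/\beta_{0,k}\}_{k\in\alpha_0}$. Then $\Delta_n=o_p(1)$, and the left side of (ii) equals the left side of (15). This proves (ii). If $\rho_n\to0$, the right side of (10) is $o_p(1)$, and (iii) follows from (15). □

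**Proof of Proposition 1.** We have $C_n(t^\circ-m_\alpha)=\Gamma_\alpha^{-1}m_\alpha-r$. Hence the vector

$$\left[C_n(t^\circ-m_\alpha)-W^{-1}m_\alpha\right]_{(\alpha_0)}$$

is zero when $\alpha\supseteq\alpha_0$. For every other model it is $O_p(n^{1/2})$. Average it with the weights $\pi(\alpha\mid\tilde y)$ and multiply by $\hat\sigma n^{-1/2}$. By Lemma 1,

$$\left[C_n(\hat\beta^\circ-\hat\beta)-W^{-1}\hat\beta\right]_{(\alpha_0)}=O_p(e^{-cn})=o_p(W^{-1}).$$

Since $\hat\beta\xrightarrow{\rm p}\beta_0$, this is (11). Because $C_n$ is bounded and $\beta_{0,(\alpha_0)}\neq0$, (11) shows that $n^{1/2}(\hat\beta-\hat\beta^\circ)\xrightarrow{\rm p}0$ forces $\rho_n\to0$. The converse follows from (10). □
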